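# How Many Bandwidths Does a Nonparametric Kernel Test Need?

Claude

*Autonomous unpublished manuscript*

We determine how far the power of a kernel specification test can be raised by choosing its bandwidth, and how much further by using several bandwidths. The setting is a linear null model with Gaussian errors and an exogenous mixing design in $\mathbb R^d$. The local alternatives have a fixed bounded shape of exact smoothness $s$ and a signal-to-noise ratio $t\to\infty$ with $t=O(n^{2/3})$. For the Gaussian kernel and each fixed $k$, we find the exact order of the second term in the log type II error of the best test that is monotone in $k$ kernel statistics. The lower bound holds even when the bandwidths are chosen with full knowledge of the alternative. Each additional bandwidth reduces this term by a power of $t$, so no fixed number of bandwidths is optimal. When $s>d/2$, the number needed to reach the best order available to any test is asymptotically $\log\log t/\log(2s/d)$.

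KEY WORDS: Choice of bandwidth parameter; Large deviation; Lower bound; Nonparametric kernel testing; Power function.

## 1. INTRODUCTION

Suppose that we observe

$$Y_i=m(X_i)+e_i,\qquad i=1,\ldots,n,\tag{1}$$

where $\{X_i\}$ is a stationary mixing sequence in $\mathbb R^d$ and the $e_i$ are iid $\mathrm N(0,\sigma^2)$ errors, independent of the whole design. For a known vector $z(x)$ of $p$ regressors, we wish to test

$$\mathcal H_0:m(x)=\theta_0^\top z(x)\quad\text{versus}\quad\mathcal H_1:m(x)=\theta_1^\top z(x)+c_n\Delta(x).\tag{2}$$

Kernel tests of (2), such as that of Zheng (1996), depend on a bandwidth. Following an idea of Kulasekera and Wang (1997), Gao and Gijbels (2008) proposed using the bandwidth that maximizes the power subject to a constraint on the size. They studied this problem when $t=nc_n^2/\sigma^2$ tends to infinity with $t=o(n^{2/3})$, and offered their rule as an alternative to working with a set of bandwidths.

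Tests that use a set of smoothing parameters were developed by Spokoiny (1996), Horowitz and Spokoiny (2001), Baraud, Huet, and Laurent (2003), and Schrab et al. (2023), among others. In that literature the set serves to adapt to unknown smoothness. The benchmark is a single well-chosen parameter, which already attains the minimax separation rate (see Li and Yuan 2024 for the Gaussian kernel). More recently, Chatterjee and Bhattacharya (2025) combined several kernels to increase power, and Li (2025) developed limit theory for cross-validated tuning of kernel specification tests.

When $t\to\infty$, all good tests have power tending to 1, and they must be compared through their small type II errors. Exponential rates for these errors were studied by Ji and Nussbaum (2017), Zhu, Chen, Yang, and Chen (2019), and Ermakov (2022); the last of these treats single-bandwidth kernel tests in white noise. Closest to our criterion is the work of Harsha, Ravi, and Koch (2024) on finite alphabets. There, tests with the same leading exponent differ in the constant of a second term of order $\sqrt n$. We know of no earlier result that determines the second term for tests with a given number of bandwidths.

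To describe our results, let $\beta_n(\psi)$ be the power of a test $\psi$ and write

$$\log\{1-\beta_n(\psi)\}=-\tfrac12tD^2+R_n(\psi),\qquad D^2=\min_\theta E\{\Delta(X_1)-\theta^\top z(X_1)\}^2.\tag{3}$$

Maximizing the power is the same as minimizing $R_n(\psi)$. Every test of size at most $\alpha<1/2$ has $R_n(\psi)\ge c\sqrt t$ (Lemma A.2).

Let $R_{n,k}$ be the infimum of $R_n(\psi)$ over tests of size at most $\alpha$ that are monotone in $k$ kernel statistics. Suppose that the kernel is Gaussian, $\Delta$ is bounded with exact smoothness $s$, and $t=O(n^{2/3})$. Under the regularity conditions in the Appendix, Theorem 1 shows that for each fixed $k$,

$$R_{n,k}\asymp t^{a_k}(\log t)^{-d(1-a_k)/2},\qquad a_k=\frac{1+S_k}{1+2S_k},\qquad S_k=\sum_{j=1}^k\Big(\frac{2s}{d}\Big)^j.\tag{4}$$

For a jump in one dimension, the exponents are $2/3,\ 3/5,\ 4/7,\ldots$.

The case $k=1$ is the limit of what the program of Gao and Gijbels can achieve. Because $a_2<a_1$, a data-driven choice between two suitable bandwidths beats the best single bandwidth, and the ratio of the type II errors decays faster than any power of $t$. Thus a set of bandwidths is useful even when the alternative is completely known.

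Section 2 defines the tests and states (4). Section 3 finds the order of the best single bandwidth and the number of bandwidths needed. Section 4 gives examples, and Section 5 concludes. The Appendix contains the assumptions and proofs.

## 2. KERNEL TESTING WITH SEVERAL BANDWIDTHS

Let $\widehat e_i$ be the least squares residuals under $\mathcal H_0$, and let $\mathcal X_n=(X_1,\ldots,X_n)$. The statistic of Gao and Gijbels (2008) is

$$\widehat T_n(h)=\frac{\sum_{i\ne l}\widehat e_iK\{(X_i-X_l)/h\}\widehat e_l}{\{2h^d\,\widehat\nu_2\int K^2\}^{1/2}\sum_i\widehat e_i^{\,2}},\tag{5}$$

where $\widehat\nu_2>0$ depends only on $\mathcal X_n$. We allow every bandwidth in

$$H_n=\{h\le1:nh^d\ge(\log n)^6\},$$

including fixed ones.

A *$k$-bandwidth test* has size at most $\alpha$ and rejects $\mathcal H_0$ when

$$\Psi\{\widehat T_n(h_1),\ldots,\widehat T_n(h_k);\mathcal X_n\}>0.\tag{6}$$

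Here $h_1,\ldots,h_k\in H_n$ are nonrandom, and $\Psi$ is measurable and nondecreasing in each of its first $k$ arguments. The bandwidths and $\Psi$ may depend on $n$, $t$, $\Delta$, and the law of the design. The class includes penalized maxima, positively weighted sums, and Fisher's combination of $p$ values. We define $R_{n,k}$ as the infimum of $R_n(\psi)$ over this class.

Our upper bounds use a weighted Bonferroni test of the kind studied by Baraud et al. (2003). Given levels $\alpha_j>0$ with $\sum_j\alpha_j\le\alpha$, the *selection test* proceeds as follows:

- Compute the $p$ value $p_j$ of $\widehat T_n(h_j)$ from the regression bootstrap distribution with normal errors and the design held fixed.
- Select the index $\widehat\jmath$ that minimizes $p_j/\alpha_j$, and reject if $p_{\widehat\jmath}\le\alpha_{\widehat\jmath}$.

In model (1), this bootstrap distribution is the exact conditional null distribution, so the size is at most $\alpha$. For $k=1$ we recover the bootstrap test of Gao and Gijbels.

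Write $\widetilde f(\xi)=\int e^{-\mathrm i\xi^\top x}f(x)\,dx$. We consider two kinds of kernel:

- **(G)** $K$ is the standard normal density.
- **(P)** $K$ is a continuous symmetric density with $\widetilde K(\xi)\asymp(1+|\xi|)^{-\gamma}$ for some $\gamma>\max(d,2s)$.

Put $S_0=0$ and

$$S_j=\frac{2s}{d}(1+S_{j-1})\ \text{ under (G)},\qquad S_j=\frac{2s}{d}\cdot\frac{\gamma+(\gamma-d)S_{j-1}}{\gamma-2s}\ \text{ under (P)}.\tag{7}$$

In both cases $S_j$ is strictly increasing, so $a_k=(1+S_k)/(1+2S_k)$ is strictly decreasing. Let $\lambda=(\kappa\log t)^{d/2}$ under (G), where $\kappa>0$ is a constant, and let $\lambda=1$ under (P). Define

$$q=(t\lambda)^{1/(1+2S_k)},\qquad\bar h_j=\big(\lambda q^{-1-S_{j-1}}\big)^{1/d},\quad1\le j\le k+1.\tag{8}$$

**Theorem 1.** Let Assumptions A.1 and A.2 hold, and fix $k\ge1$. Then

$$R_{n,k}\asymp\begin{cases}t^{a_k}(\log t)^{-d(1-a_k)/2}&\text{under (G)},\\ t^{a_k}&\text{under (P)}.\end{cases}\tag{9}$$

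This order is attained by the selection test with levels $\alpha/k$ and bandwidths $\bar h_1,\ldots,\bar h_k$, where under (G) the constant $\kappa$ is sufficiently small.

The lower bound comes from gaps in the set of bandwidths. Consider the part of $\Delta$ whose scale lies inside a gap. The larger bandwidths smooth it away. The smaller bandwidths respond to it, but they also respond to many noise coordinates, and a slight shortage of noise in those coordinates conceals it. Lemma A.7 gives the cost of a gap, and (8) equalizes the costs of the $k+1$ gaps.

## 3. POWER-BASED CHOICE OF THE BANDWIDTHS

We first return to the problem of a single bandwidth.

**Theorem 2.** Let Assumptions A.1 and A.2 hold. If a sequence of one-bandwidth tests satisfies $R_n(\psi)=O(R_{n,1})$, then its bandwidth satisfies

$$h\asymp\Big\{\frac{(\log t)^{2s}}{t}\Big\}^{1/(4s+d)}\ \text{ under (G)},\qquad h\asymp t^{-(\gamma-2s)/\{4s\gamma+d(\gamma-2s)\}}\ \text{ under (P)}.\tag{10}$$

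In particular, (10) holds for any maximizer over $H_n$ of the power of the bootstrap test.

These orders are larger than the order $t^{-3/(2d)}$ that Gao and Gijbels obtained by maximizing an Edgeworth approximation to the power. That approximation carries an additive remainder $o(h^{d/2})$, which is too coarse to rank type II errors of the size in (3).

We next let $k$ grow with $n$. Under (G), $a_k$ decreases to

$$a_\infty=\max\{1/2,\ d/(2s+d)\}.$$

**Theorem 3.** Let Assumptions A.1 and A.2 and (G) hold, and put $r=2s/d$.

a. For large $n$ and all $1\le k\le\log t$,
$$R_{n,k}\ge c\,k^{-6}(\log t)^{-d/4}\,t^{a_k}.$$

b. Suppose that $s\ne d/2$. Some selection test with
$$k\le\frac{\log\log t}{|\log r|}+O(1)$$
has $R_n(\psi)=O(t^{a_\infty})$. Conversely, every sequence of $k$-bandwidth tests with $R_n(\psi)=O(t^{a_\infty})$ has
$$k\ge\frac{\log\log t-\log\log\log t}{|\log r|}-O(1).$$

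c. Consider the selection test that uses all $h_j=2^{-j}\in H_n$, $j\ge1$, with $\alpha_j=\alpha/\{j(j+1)\}$. It has $R_n(\psi)\asymp\sqrt t$ if $s>d/2$, and $R_n(\psi)=O\{t^{a_\infty}(\log t)^2\}$ otherwise.

The test in part (c) uses no knowledge of $s$, $t$, or $\Delta$. For every fixed $k$, it is nevertheless eventually more powerful than the best $k$-bandwidth test designed for the true alternative. When $s>d/2$, no test of any kind has an $R_n$ of smaller order.

## 4. EXAMPLES

*Example 1.* Let $d=1$, and let $\Delta$ be compactly supported and piecewise smooth. If $\Delta$ has a jump at a point of positive design density, then $s=1/2$. If it is continuous and has a kink at such a point, then $s=3/2$. For the kink, the Gaussian kernel needs asymptotically $\log\log t/\log3$ bandwidths to reach the order $\sqrt t$.

*Example 2.* Let $d=2$, and let $\Delta$ be the indicator of a closed disc on which the design density is positive. Then $s=1/2$.

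*Example 3.* The kernel $K(x)=e^{-|x|}/2$ on $\mathbb R$ has $\gamma=2$. It satisfies (P) for a jump, with $S_k=2k$.

Table 1. Exponents in Theorem 1 and the best single bandwidth

| Alternative | Kernel | $a_1$ | $a_2$ | $a_3$ | $\lim a_k$ | Order of best $h$ |
|---|---|---|---|---|---|---|
| Jump | Gaussian | 2/3 | 3/5 | 4/7 | 1/2 | $\{(\log t)/t\}^{1/3}$ |
| Kink | Gaussian | 4/7 | 13/25 | 40/79 | 1/2 | $\{(\log t)^3/t\}^{1/7}$ |
| Disc | Gaussian | 3/4 | 7/10 | 15/22 | 2/3 | $\{(\log t)/t\}^{1/4}$ |
| Jump | Example 3 | 3/5 | 5/9 | 7/13 | 1/2 | $t^{-1/5}$ |

The restriction $\gamma>2s$ in (P) matters. If $d<\gamma<2s$, as for a kink and the kernel of Example 3, then Lemma A.3 shows that one fixed bandwidth already gives $R_n(\psi)=O(\sqrt t)$.

## 5. CONCLUSION

For the models and kernels considered here, maximizing power over one bandwidth leaves a loss whose exact order is given by Theorem 1. Each further bandwidth lowers the exponent of that loss. For the Gaussian kernel and $s\ne d/2$, a number of order $\log\log t$ is necessary and sufficient to reach the limiting order $t^{a_\infty}$.

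The results are asymptotic and concern power close to 1. They do not identify constants or quantify gains in small samples. Our model is also narrower than that of Gao and Gijbels (2008), because it excludes non-Gaussian errors, lagged responses as regressors, and nonlinear null models. Kernels whose Fourier transform changes sign and nonmonotone combinations of the statistics are not covered.

## APPENDIX: ASSUMPTIONS AND PROOFS

### A.1 Assumptions

**Assumption A.1.**

(a) The $e_i$ are iid $\mathrm N(0,\sigma^2)$ and independent of $\{X_i\}$.

(b) The sequence $\{X_i\}$ is strictly stationary and strongly mixing, with coefficients $\alpha_X(i)$ that decay geometrically. The density $\pi$ of $X_1$ is bounded and continuous. The densities of $(X_1,X_{1+i})$ are bounded uniformly in $i\ge1$.

(c) The function $z$ is infinitely differentiable and is bounded on the support of $\pi$. The matrix $E\{z(X_1)z(X_1)^\top\}$ is positive definite.

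(d) The level $\alpha\in(0,1/2)$ is fixed, $t\to\infty$, and $t=O(n^{2/3})$.

**Assumption A.2.** The function $\Delta$ is bounded and square integrable, and it has exact smoothness $s>0$ in the following sense. There is an infinitely differentiable $\chi$, with compact support in $\{\pi>0\}$, such that for all $\omega\ge1$,

$$\int_{|\xi|\ge\omega}|\widetilde\Delta|^2\le C\omega^{-2s},\qquad\int_{|\xi|\ge\omega}|\widetilde{\chi\Delta}|^2\ge c\,\omega^{-2s}.\tag{A.1}$$

### A.2 Technical Lemmas

Throughout, $n$ is sufficiently large. In the lemmas, the positive constants $c$ and $C$ do not depend on $n$, $k$, the bandwidths, or the auxiliary quantities $b$ and $u$.

Let $\theta_*$ attain the minimum in (3), and put $\Delta_0=\Delta-\theta_*^\top z$. Since $\chi z$ is smooth and compactly supported, the second inequality in (A.1) also holds for $\chi\Delta_0$, with a smaller $c$. This follows for large $\omega$ from the triangle inequality, and then for all $\omega\ge1$ by monotonicity. In particular, $D>0$.

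Let $V\subset\mathbb R^n$ be the space of residual vectors, $\nu\ge n-p$ its dimension, and $M$ the orthogonal projection onto $V$. Put

$$\mu_0=(t/n)^{1/2}(\Delta_0(X_i))_{i\le n},\qquad\mu=M\mu_0,$$

and let $Z$ be standard normal in $V$. Given $\mathcal X_n$, the vector $\widehat e/\sigma$ is distributed as $Z$ under $\mathcal H_0$ and as $\mu+Z$ under $\mathcal H_1$. For an acceptance region $\mathcal A\subset V$,

$$P_Z(\mu+Z\in\mathcal A)=e^{-\|\mu\|^2/2}\,E_Z\big[1_{\mathcal A}(Z)e^{\langle\mu,Z\rangle}\big].\tag{A.2}$$

Let $\mathbf K_h$ be the matrix with entries $K\{(X_i-X_l)/h\}$, including the diagonal, and put $W_h(y)=y^\top\mathbf K_hy/\|y\|^2$. Given $\mathcal X_n$, the statistic $\widehat T_n(h)$ is an increasing affine function of $W_h(\widehat e)$. Fourier inversion gives, with a constant $c_d>0$,

$$y^\top\mathbf K_hy=c_d\int h^d\widetilde K(h\xi)\Big|\sum_iy_ie^{-\mathrm i\xi^\top X_i}\Big|^2d\xi.\tag{A.3}$$

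Hence $\mathbf K_h$ is nonnegative definite. We write $G_h$ for the operator $M\mathbf K_hM$ on $V$. Then

$$E_ZW_h(Z)=\operatorname{tr}(G_h)/\nu\le2K(0).\tag{A.4}$$

**Lemma A.1.**

(a) $\operatorname{var}\{\sum_if(X_i)\}\le Cn\min(\|f\|_\infty^2,\|f\|_2^2)$.

(b) For fixed $L$, if $|f(X_1)|\le L$ and $|x|\le(\log n)^{-2}$, then
$$\log E\exp\Big[x\sum_i\{f(X_i)-Ef(X_1)\}\Big]\le Cnx^2.$$

*Proof.* Consider the integral operator whose kernel is the density of $(X_1,X_{1+i})$ minus $\pi\otimes\pi$. Its norm from $L^1$ to $L^\infty$ is at most $C$. By the covariance inequality for bounded variables, its norm from $L^\infty$ to $L^1$ is at most $C\alpha_X(i)$. By the Riesz–Thorin theorem, its norm on $L^2$ is at most $C\alpha_X(i)^{1/2}$. Summing over $i$ gives (a).

Part (b) follows from Theorem 1 of Merlevède, Peligrad, and Rio (2009). For centered, geometrically strongly mixing variables bounded by $L$, that theorem bounds the log moment generating function of the sum at $x>0$ by
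$$\frac{C_2nx^2L^2}{1-C_1xL\log n\log\log n},$$
provided that $n\ge4$ and the denominator is positive. ∎

Because $E\{z(X_1)\Delta_0(X_1)\}=0$, part (a) gives

$$\|\mu_0\|^2=tD^2+o_P(\sqrt t),\qquad\|\mu_0-\mu\|=O_P(\sqrt{t/n}).\tag{A.5}$$

**Lemma A.2.** Every test of size at most $\alpha$ has $R_n(\psi)\ge c\sqrt t$.

*Proof.* Take the null model with parameter $\theta_1+c_n\theta_*$. The likelihood ratio of $\mathcal H_1$ to this model is $\exp(\langle\mu_0,\varepsilon\rangle-\|\mu_0\|^2/2)$, where under the null $\varepsilon$ is standard normal and independent of $\mathcal X_n$.

Let $z_\alpha=\Phi^{-1}(1-\alpha)>0$. With null probability at least $1-\Phi(z_\alpha/2)-\alpha>0$, the test accepts and $\langle\mu_0,\varepsilon\rangle\ge z_\alpha\|\mu_0\|/2$. By (A.5), the likelihood ratio is at least $\exp(-tD^2/2+c\sqrt t)$ on this event, apart from a set of probability $o(1)$. Integrating proves the lemma. ∎

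The next lemma assigns one frequency band to each bandwidth, as is done in multilevel kernel approximation (Narcowich, Schaback, and Ward 1999). It holds for any continuous symmetric density $K$ with $\widetilde K>0$.

**Lemma A.3.** Let $\psi$ be a selection test, $J\le k$, and $1=b_0>b_1>\cdots>b_J>0$. Put $I_1=\{|\xi|\le1/b_1\}$ and $I_j=\{1/(2b_{j-1})\le|\xi|\le1/b_j\}$ for $j\ge2$. Define

$$B_j^2=h_j^{-d}\int_{I_j}\frac{|\widetilde\Delta(\xi)|^2}{\widetilde K(h_j\xi)}\,d\xi.$$

Then

$$R_n(\psi)\le C\Big(\sqrt t+tb_J^{2s}+\sqrt t\sum_{j\le J}\alpha_j^{-1/2}B_j\Big).$$

*Proof.* Take a smooth even function $0\le\eta\le1$ that equals 1 for $|\xi|\le1/2$ and 0 for $|\xi|\ge1$. Define

$$\widetilde g_1(\xi)=\widetilde\Delta(\xi)\eta(b_1\xi),\qquad\widetilde g_j(\xi)=\widetilde\Delta(\xi)\{\eta(b_j\xi)-\eta(b_{j-1}\xi)\}\quad(j\ge2).$$

The sum $g=\sum_{j\le J}g_j$ is the convolution of $\Delta$ with a function of fixed $L^1$ norm. Thus $\|g\|_\infty\le C$, and (A.1) gives $\|\Delta-g\|_2^2\le Cb_J^{2s}$.

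If the test accepts at $y\in V$, then $p_j>\alpha_j$ for all $j$. Markov's inequality and (A.4) give $W_{h_j}(y)\le2K(0)/\alpha_j$. By (A.3) and the Cauchy–Schwarz inequality,
$$\Big|\sum_iy_ig_j(X_i)\Big|\le CB_j(y^\top\mathbf K_{h_j}y)^{1/2}.$$
Therefore, for $y\in\mathcal A$,

$$\langle\mu,y\rangle\le B\|y\|/\sqrt\nu+\langle\delta,y\rangle,$$

where $B=C\sqrt t\sum_{j\le J}\alpha_j^{-1/2}B_j$ and $\delta=(t/n)^{1/2}((\Delta-g)(X_i))_{i\le n}$. Since $R_n(\psi)\le tD^2/2$ always, we may assume that $B\le t\le\nu$.

Gaussian concentration gives $Ee^{x\|Z\|}\le e^{x\sqrt\nu+x^2/2}$ for $x\ge0$. By the Cauchy–Schwarz inequality, (A.2) is then at most

$$\exp(-\|\mu\|^2/2+\|\delta\|^2+2B).$$

It remains to average over the design. Let $\Omega$ be the event that the sample means of $z\Delta_0$ and $zz^\top$ are within $C'\sqrt{t/n}$ of their expectations. Lemma A.1(b) with $x=\pm\sqrt{t/n}$ gives $P(\Omega^c)\le Ce^{-tD^2}$ when $C'$ is large. On $\Omega$ we have $\|\mu\|^2\ge\|\mu_0\|^2-Ct^2/n$.

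Now apply Lemma A.1(b) with $x=t/n$ to $f=(\Delta-g)^2-\Delta_0^2/2$. This gives

$$1-\beta_n(\psi)\le Ce^{-tD^2}+\exp\{-tD^2/2+Ctb_J^{2s}+2B+Ct^2/n\}.$$

The lemma follows because $t^2/n=O(\sqrt t)$. ∎

For an integer $1\le u\le\nu$, let $\Lambda_u(h)$ be the sum of the $u$ largest eigenvalues of $G_h$.

**Lemma A.4.** For each $h\in H_n$, with probability at least $1-C(\log n)^{-6}$,
$$\Lambda_u(h)\ge cn\min(1,uh^d)\quad\text{for all }u.$$

*Proof.* Take a cube $Q$, of side $\ell$, on which $\pi\ge c$. Choose distinct points $x_0,\ldots,x_p\in(0,\ell)^d$. The matrix $\{K(x_l-x_{l'})\}$ is positive definite because $\widetilde K>0$. By continuity, there are disjoint balls $U_l\subset(0,\ell)^d$ around these points with the following property: any symmetric matrix whose $(l,l')$ entry is an average of values of $K$ on $U_l-U_{l'}$ has all eigenvalues at least $c$.

The cube $Q$ contains at least $(2h)^{-d}$ disjoint cells $x+h(0,\ell)^d$. Call a cell good if each set $x+hU_l$ contains $n_l\ge c'nh^d$ design points. For small $c'$, Lemma A.1(a) and Chebyshev's inequality show that a cell fails to be good with probability at most $C/(nh^d)$. By Markov's inequality, at least half of the cells are good with the stated probability.

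In a good cell, consider the vector with entries $\zeta_l/n_l$ at the design points in $x+hU_l$ and 0 elsewhere. Membership in $V$ imposes at most $p$ linear conditions, so this vector lies in $V$ for some unit $\zeta\in\mathbb R^{p+1}$. Its quadratic form in $\mathbf K_h$ is at least $c$, and its squared norm is at most $1/(c'nh^d)$. Its Rayleigh quotient is thus at least $cc'nh^d$.

Vectors from different cells are orthogonal. The sum of the Rayleigh quotients of at most $u$ orthogonal vectors in $V$ cannot exceed $\Lambda_u(h)$, which proves the lemma. ∎

Put $\bar K(\omega)=\sup_{|\xi|\ge\omega}\widetilde K(\xi)\le1$.

**Lemma A.5.** Fix $N>0$. Let $0<b\le1$ satisfy $tb^{2s}\ge1$, and let $h_1,\ldots,h_k\in H_n$. With probability at least $0.9$, there is a vector $v_0\in V$ such that

$$\|v_0\|\le C,\qquad\langle\mu,v_0\rangle\ge c\sqrt t\,b^s,$$

and, for all $j\le k$,

$$v_0^\top G_{h_j}v_0\le Ck\big[1+nh_j^d\{\bar K(h_j/(2b))+b^N\}\big].$$

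*Proof.* Let $\phi$ be the real function with Fourier transform $\widetilde{\chi\Delta_0}\,1(|\xi|\ge1/b)$, rescaled so that $\|\phi\|_2=1$. Put $f=\chi\phi$. Then $\|f\|_2\le C$, and Parseval's identity and (A.1) give $\int\Delta_0f\ge cb^s$.

The transforms of $\chi$ and $\chi z$ decay faster than any power. Parseval's identity and the Cauchy–Schwarz inequality therefore give

$$\Big|\int zf\Big|\le Cb^N,\qquad\sup_{|\xi|\le1/(2b)}|\widetilde f(\xi)|\le Cb^{N+d}.\tag{A.6}$$

Let $w_i=n^{-1/2}f(X_i)/\pi(X_i)$ and $v_0=Mw$. Since $\pi$ is bounded below on the support of $\chi$, we have $E\|w\|^2\le C$. By Lemma A.1(a) and (A.5),

$$\langle\mu,v_0\rangle=\langle\mu,w\rangle=\sqrt t\int\Delta_0f+O_P(\sqrt{t/n}).$$

As $\sqrt t\,b^s\ge1$, the first two claims follow.

For the third claim, Lemma A.1(a) gives
$$E\Big|\sum_iw_ie^{-\mathrm i\xi^\top X_i}\Big|^2\le n|\widetilde f(\xi)|^2+C.$$
Insert this in (A.3), split the integral at $|\xi|=1/(2b)$, and use (A.6). The result is

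$$E\,w^\top\mathbf K_hw\le C\big[1+nh^d\{\bar K(h/(2b))+b^N\}\big].$$

Next, $w-v_0$ has entries $a^\top z(X_i)$, where $a$ is the least squares coefficient of $w$. By (A.6) and Lemma A.1(a), $|a|^2=O_P(b^{2N}/n+n^{-2})$. Also,

$$(w-v_0)^\top\mathbf K_h(w-v_0)\le C|a|^2\sum_{i,l}K\{(X_i-X_l)/h\},$$

and the double sum has mean at most $Cn^2h^d$. Finally, $v_0^\top G_hv_0$ is at most twice the sum of these two quadratic forms. Markov's inequality and a union bound over $j$ complete the proof. ∎

The following lemma is the main step. It combines the usual shift argument for symmetric Gaussian sets (see, e.g., Kuelbs, Li, and Linde 1994) with a contraction of the noise that lowers all $k$ statistics at once.

**Lemma A.6.** Fix $\mathcal X_n$. Let $\mathcal A$ be the acceptance region of a rule (6), with $P_Z(Z\in\mathcal A)\ge1/4$. There are constants $c_0,C_0>0$, depending only on $K(0)$, with the following property. Suppose that an integer $u\in[C_0k^6,\nu]$ and a vector $v\in V$ satisfy $\|v\|^2\le u$ and

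$$\Lambda_u(h_j)\ge C_0k^5u,\qquad v^\top G_{h_j}v\le c_0k^{-2}\Lambda_u(h_j)\qquad(j\le k).$$

Then
$$E_Z[1_{\mathcal A}(Z)e^{\langle\mu,Z\rangle}]\ge\exp(\langle\mu,v\rangle-4ku).$$

*Proof.* Write $G_j$, $W_j$, and $\Lambda_j$ for $G_{h_j}$, $W_{h_j}$, and $\Lambda_u(h_j)$, and put $\epsilon=c_0k^{-2}\le1$. Let $P$ be the orthogonal projection onto the span of the $u$ leading eigenvectors of each of $G_1,\ldots,G_k$. Its rank is at most $ku$, and $T_j=\operatorname{tr}(G_jP)\ge\Lambda_j$. Put

$$Z_1=PZ,\qquad Z_2=Z-Z_1,\qquad F=I-P/2,\qquad y=v+FZ.$$

On the orthogonal complement in $V$ of the range of $P$, the form $G_j$ is at most $\Lambda_j/u$ times the squared norm. The Cauchy–Schwarz inequality for $G_j$ then gives, for every fixed $w\in V$,

$$E(w^\top G_jZ_2)^2\le(\Lambda_j/u)\,w^\top G_jw.\tag{A.7}$$

Let $\mathcal E$ be the event that the following hold for all $j\le k$:

1. $Z_1^\top G_jZ_1\ge8\epsilon T_j$;
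2. $|Z_1^\top G_jZ_2|+2|v^\top G_jZ_2|\le\epsilon T_j$;
3. $W_j(Z)\{\|Z_1\|^2+2|\langle v,FZ\rangle|\}\le\epsilon T_j$.

We bound the three failure probabilities for a given $j$. The variable $Z_1^\top G_jZ_1/T_j$ is a convex combination of independent $\chi_1^2$ variables, so its Laplace transform at $x$ is at most $(1+2x)^{-1/2}$. Taking $x=1/(16\epsilon)$ shows that condition 1 fails with probability at most $(8e\epsilon)^{1/2}$.

By (A.7) and the independence of $Z_1$ and $Z_2$, the left side of condition 2 has mean at most $3T_j/\sqrt u$. That condition fails with probability at most $3/(\epsilon\sqrt u)$.

The two factors in condition 3 have means at most $2K(0)$ and $3ku$. Markov's inequality for the square root of their product bounds the failure probability by $\{6K(0)ku/(\epsilon\Lambda_j)\}^{1/2}$.

Summing over $j$ gives

$$P_Z(\mathcal E^c)\le(8ec_0)^{1/2}+\frac{3}{c_0\sqrt{C_0}}+\Big\{\frac{6K(0)}{c_0C_0}\Big\}^{1/2}\le\frac18,$$

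provided that we first take $c_0$ small and then $C_0$ large.

Expand $y^\top G_jy$ and use $v^\top G_jZ_1\le v^\top G_jv+Z_1^\top G_jZ_1/4$. On $\mathcal E$,

$$\begin{aligned}Z^\top G_jZ-y^\top G_jy&\ge\tfrac12Z_1^\top G_jZ_1-2v^\top G_jv-|Z_1^\top G_jZ_2|-2|v^\top G_jZ_2|\\&\ge\epsilon T_j\\&\ge W_j(Z)(\|Z\|^2-\|y\|^2).\end{aligned}$$

Hence $W_j(y)\le W_j(Z)$ for every $j$. By the monotonicity of $\Psi$, we have $y\in\mathcal A$ on the event $\mathcal E'=\mathcal E\cap\{Z\in\mathcal A\}$. This event has probability at least $1/8$ and is invariant under $Z\mapsto-Z$.

Now change variables from $y$ to $Z$. Since $\det F\ge2^{-ku}$ and $\|FZ\|\le\|Z\|$,

$$E_Z[1_{\mathcal A}(Z)e^{\langle\mu,Z\rangle}]\ge2^{-ku}e^{\langle\mu,v\rangle-\|v\|^2/2}\,E_Z[1_{\mathcal E'}e^{\langle\mu-v,FZ\rangle}].$$

By symmetry, the last expectation equals $E_Z[1_{\mathcal E'}\cosh\langle\mu-v,FZ\rangle]\ge1/8$. The claim follows because $ku\log2+u/2+\log8\le4ku$. ∎

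**Lemma A.7.** Fix $N>0$ and $C_1>0$. Let $\psi$ be a $k$-bandwidth test with $k\le\log n$. Suppose that $0<b\le1$, $1\le u\le tb^{2s}$, and

$$uh_j^d\{\bar K(h_j/(2b))+b^N\}\le C_1\qquad(j\le k).\tag{A.8}$$

Then $R_n(\psi)\ge ck^{-6}\sqrt{ut}\,b^s$.

*Proof.* Because $\alpha<1/2$, the conditional size given $\mathcal X_n$ is at most $3/4$ with probability at least $1/3$. There is therefore a design event of probability at least $1/5$ on which all of the following hold:

- $P_Z(Z\in\mathcal A)\ge1/4$;
- the conclusion of Lemma A.4 for every $h_j$;
- the conclusion of Lemma A.5;
- $\|\mu\|^2\le tD^2+\sqrt t$.

For small constants $c_1$ and $c_2$, put
$$u'=\lfloor c_2k^{-5}u\rfloor,\qquad v=(c_1k^{-3}u')^{1/2}v_0.$$
If $u'<C_0k^6$, then $u\le Ck^{11}$, and Lemma A.2 proves the claim. Suppose therefore that $u'\ge C_0k^6$.

On the design event,

$$\Lambda_{u'}(h_j)/u'\ge c\min(n/t,nh_j^d)\ge c(\log n)^6\ge C_0k^5.$$

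By (A.8) and the bound $\bar K+b^N\le2$,

$$v^\top G_{h_j}v\le Cc_1k^{-2}\{u'+n\min(1,u'h_j^d)\}\le Cc_1k^{-2}\Lambda_{u'}(h_j).$$

For small $c_1$ we also have $\|v\|^2\le u'$, so Lemma A.6 applies with $u'$ in place of $u$. Since $u'\le c_2k^{-5}tb^{2s}$, a small choice of $c_2$ gives

$$\langle\mu,v\rangle-4ku'\ge c\sqrt{c_1}\,k^{-3/2}\sqrt{u't}\,b^s-4ku'\ge ck^{-4}\sqrt{ut}\,b^s.$$

Integrating (A.2) over the design event yields
$$R_n(\psi)\ge ck^{-4}\sqrt{ut}\,b^s-C\sqrt t.$$
By Lemma A.2, $\sqrt t\le CR_n(\psi)$, so the last term can be absorbed into the left side. ∎

### A.3 Proof of Theorem 1

With the notation of (8), put $\bar h_0=1$ and

$$b_j=q^{-S_j/(2s)},\qquad\rho=tq^{-S_k}=t^{a_k}\lambda^{-(1-a_k)}.$$

For each fixed $\kappa$, the quantity $\rho$ has the order in (9). Direct substitution gives

$$t\,\bar h_{j+1}^{-d}\,b_j^{2s}=\rho^2\quad(0\le j\le k),\qquad tb_k^{2s}=\bar h_{k+1}^{-d}=\rho.\tag{A.9}$$

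For $1\le j\le k$, the recursions (7) give

$$\bar h_j/b_j=(\kappa\log t)^{1/2}\ \text{ under (G)},\qquad\bar h_{j+1}^{-d}\,b_j^\gamma=\bar h_j^{\gamma-d}\ \text{ under (P)}.\tag{A.10}$$

*A.3.1 Lower bound.* Take $\kappa=8$. If $\rho\le\sqrt t$, use Lemma A.2. Otherwise $1=\bar h_0>\bar h_1>\cdots>\bar h_{k+1}$. One of the $k+1$ intervals $(\bar h_{j+1},\bar h_j]$, $0\le j\le k$, then contains none of the bandwidths of the test.

For this $j$, take $b=b_j$, $u=\bar h_{j+1}^{-d}$, and $N=2s+d$. By (A.9), $1\le u\le\rho\le tb^{2s}$. We check (A.8) for each bandwidth $h$ of the test.

If $h\le\bar h_{j+1}$, then $uh^d\le1$, and (A.8) holds. If $h>\bar h_j$, then $j\ge1$ and $S_j\ge2s/d$. Therefore
$$ub^N\le q^{1+S_j-NS_j/(2s)}\le1.$$
In this case (A.10) also gives

$$uh^d\bar K(h/(2b))\le\begin{cases}t\,e^{-\log t}=1&\text{under (G)},\\ Cu\,b^\gamma\,\bar h_j^{d-\gamma}=C&\text{under (P)}.\end{cases}$$

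Lemma A.7 and (A.9) now yield

$$R_{n,k}\ge ck^{-6}\rho,\quad\text{uniformly in }k\le\log n.\tag{A.11}$$

*A.3.2 Upper bound.* For fixed $k$, we have $1\le\bar h_j^{-d}\le t$, so the bandwidths lie in $H_n$. Apply Lemma A.3 with $J=k$ and the numbers $b_j$. By (A.9), it suffices to show that $B_j^2\le C\rho^2/t$.

Under (P), a dyadic decomposition and (A.1) give $\int_{|\xi|\le1/b}|\xi|^\gamma|\widetilde\Delta|^2\le Cb^{2s-\gamma}$. By (A.9) and (A.10),

$$B_j^2\le C\big(\bar h_j^{-d}b_{j-1}^{2s}+\bar h_j^{\gamma-d}b_j^{2s-\gamma}\big)=2C\rho^2/t.$$

Under (G), split the integral at $|\xi|=1/\bar h_j$ to obtain

$$B_j^2\le C\bar h_j^{-d}\big(b_{j-1}^{2s}+\bar h_j^{2s}t^{\kappa/2}\big).$$

Here $(\bar h_j/b_{j-1})^{2s}=(\kappa\log t)^sq^{-(S_j-S_{j-1})}$. If
$$\kappa\le\min_{j\le k}\frac{S_j-S_{j-1}}{1+2S_k},$$
the second term is negligible relative to the first. Thus $B_j^2\le C\rho^2/t$. ∎

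### A.4 Proof of Theorem 2

Use the notation of Section A.3 with $k=1$ and $\kappa=8$. Then $R_n(\psi)\le C\rho=o(t)$.

Lemma A.7 with $b=1$ and $u=\min(t,h^{-d})$ gives $\sqrt{ut}\le C\rho$. Hence $h^{-d}\le C\rho^2/t$, that is, $h\ge c\bar h_1$.

For the reverse inequality, take $u=tb^{2s}$, where

$$\begin{aligned}b&=\min\{h/\sqrt{8\log t},\ t^{-1/N}\},&N&=4s+d+1&&\text{under (G)},\\ b&=(h^{\gamma-d}/t)^{1/N},&N&=2s+\gamma&&\text{under (P)}.\end{aligned}$$

By (A.9) and (A.10), both formulas give $b=b_1$ when $h=\bar h_1$; under (G) we use $b_1=o(t^{-1/N})$. Since $h\ge c\bar h_1$, we have $b\ge cb_1$ and so $u\ge1$.

In both cases $ub^N\le1$ and $uh^d\bar K(h/(2b))\le C$, so (A.8) holds. Lemma A.7 gives $tb^{2s}\le C\rho=Ctb_1^{2s}$. Therefore $b\le Cb_1$, which implies $h\le C\bar h_1$. Evaluating $\bar h_1$ from (8) gives (10). ∎

### A.5 Proof of Theorem 3

Part (a) follows from (A.11), because $1-a_k<1/2$.

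For the converse statement in (b), note that $a_k-a_\infty\ge ce^{-k|\log r|}$ when $r\ne1$. Suppose that $R_n(\psi)=O(t^{a_\infty})$. Either $k>\log t$, or (a) gives
$$e^{-k|\log r|}\log t\le C\log\log t.$$
The stated lower bound on $k$ holds in both cases.

For the upper bounds, take decreasing bandwidths, put $h_0=1$, and apply Lemma A.3 with $b_j=h_j$. Since $\widetilde K\ge e^{-1/2}$ on the unit ball,

$$R_n(\psi)\le C\Big(\sqrt t+th_J^{2s}+\sqrt t\sum_{j\le J}\alpha_j^{-1/2}h_j^{-d/2}h_{j-1}^s\Big).\tag{A.12}$$

Part (c) follows on choosing $2^J\asymp t^{1/(2s+d)}$ and using Lemma A.2.

It remains to construct the test in (b). Write $y_j=\log h_j^{-d}$ and $y^*=(\log t)/(1+r)$. Then
$$h_j^{-d/2}h_{j-1}^s=e^{(y_j-ry_{j-1})/2}.$$
We take $J=k$ and $y_k=y^*$. All bandwidths then lie in $H_n$, and $th_k^{2s}=t^{1/(1+r)}\le t^{a_\infty}$.

If $r>1$, let $k$ be the first index with $r^k+k\ge y^*$. Put $y_j=\min(r^j+j,y^*)$ and $\alpha_j=\alpha/\{j(j+1)\}$ for $1\le j\le k$. For $j\ge2$,
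$$y_j-ry_{j-1}\le r-(r-1)j.$$
The sum in (A.12) is bounded, so $R_n(\psi)=O(\sqrt t)$.

If $r<1$, put $\zeta_i=r^{-i}-1+i$, and let $k$ be the first index with $\zeta_k\ge y^*$. For $1\le j\le k$ and $i=k-j$, put $y_j=y^*-\zeta_i$ and $\alpha_j=\alpha/\{(i+1)(i+2)\}$. Since $y_0=0\ge y^*-\zeta_k$, every $j\le k$ satisfies
$$y_j-ry_{j-1}\le(1-r)y^*+1-(1-r)i.$$
Hence (A.12) is at most $C\sqrt t\,e^{(1-r)y^*/2}=Ct^{1/(1+r)}$.

In both cases $k\le\log\log t/|\log r|+O(1)$. ∎
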